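\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\DeclareMathOperator{\ld}{ld}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cue}{\tilde{\mathbf{x}}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}
\title{Inclusion--exclusion gives a short proof of the synaptic capacity law
for Willshaw familiarity memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the capacity of the Willshaw network for familiarity
discrimination. Sacramento and Wichert found that, as the number $k$ of active
neurons per pattern grows, the information per synaptic contact vanishes,
whereas the information per functional synapse of the inhibitory network
diverges like $\ln k$. Their derivation treats the synapses as independent. We
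give a short proof that does without this assumption and uses nothing beyond
inclusion--exclusion. It yields the sharp constants, and a single estimate
covers every activity level $k\ge3$ that is sublinear in the network size,
whether bounded or not. For growing $k$, the same estimate shows that
binomially-distributed activity leaves the capacities asymptotically
unchanged, as had been observed numerically.
\end{abstract}

\section{Introduction}
A familiarity memory is shown a collection of binary patterns
$\mathcal S=\{\mathbf x^1,\dots,\mathbf x^M\}$ on $m$ neurons, and must later
tell whether a query $\cue$ belongs to it. \citet{SW2012} studied this task
by combining the two-state synapses of \citet{Willshaw1969} with the energy
read-out of \citet{Bogacz2001}. Their main result concerns patterns with $k$
active neurons, $1\ll k\ll m$, and a small fixed error level $\epsilon$. The
network then holds about $2m^2k^{-2}\ln k$ patterns, which is a vanishing
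amount of information per contact. Yet almost all synapses are potentiated at
this load. The inhibitory implementation of \citet{Knoblauch2010} keeps only
the remaining ones, and so stores about $2\ln k/\ln(1/\epsilon)$ bits per
functional synapse.

The difficulty lies in the probability that a novel query finds all its
synapses potentiated. Sacramento and Wichert evaluate it as if the synapses
were independent, and state their conclusion subject to this `binomial
approximation'. For its validity they refer to the analysis of the associative
task by \citet{Knoblauch2008}. As they point out, however, familiarity
discrimination involves an entire $k\times k$ block of the weight matrix,
whose distribution they leave open.

The closest rigorous work we know of is by
\citet[Theorems 3.1 and 3.4]{Gripon2016}. They locate the load at which a
clustered network starts to accept random queries, and state the analogue for
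the Willshaw network with independently firing neurons and $k=\ln m$. Their
proof combines positive association of the synapses, a covariance inequality
for associated variables, and a covariance calculation. For independently
firing neurons the question is also that of the completeness of a random
intersection graph, whose threshold is known
\citep{Karonski1999,Rybarczyk2026}. A related Poisson law, for the sets left
uncovered by random blocks, was obtained by \citet{Godbole1996} through the
Stein--Chen method.

Here we prove the result of Sacramento and Wichert directly. We write the
error probability by inclusion--exclusion and check that each term is
asymptotically what it would be for independent synapses. No correlation
inequality, coupling or exact distribution is needed. The method is
classical: it is the sieve used for occupancy problems
\citep[Chapter IV]{Feller1968}, with the separation of disjoint from
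overlapping configurations that is customary for random graphs
\citep[Chapter 8]{Alon2008}. Inclusion--exclusion also underlies the exact
associative formulae of \citet{Knoblauch2008}. Our contribution is the short
estimate that makes the sieve work in this model, uniformly in $k$.

\section{Results}
We first fix the model, which is that of \citet{SW2012}. The patterns
$\mathbf x^1,\dots,\mathbf x^M$ and the query $\cue$ are independent and
uniform among the vectors in $\{0,1\}^m$ with activity
$|\mathbf x|=\sum_i x_i=k$. All limits are taken as $m\to\infty$, with
\begin{equation}
\label{eq:regime}
k=k(m)\ge3,\qquad f\equiv k/m\to0,
\end{equation}
and $A\sim B$ means $A/B\to1$. (For $k\le2$ a novel query is never accepted.)

The excitatory weights, the energy and the decision are
\begin{equation}
w_{ij}=\min\Big(1,\sum_{\mu=1}^M x_i^\mu x_j^\mu\Big),\qquad
H(\mathbf x)=-\sum_{i,j}w_{ij}x_ix_j,\qquad
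D(\mathbf x)=\mathbf 1_{[H(\mathbf x)\le-|\mathbf x|^2]}.
\end{equation}
The inhibitory network has weights $\tilde w_{ij}=w_{ij}-1$ and threshold
zero. Its energy is $H(\mathbf x)+|\mathbf x|^2$, so it takes the same
decisions. Call a pair $\{i,j\}$ of distinct neurons \emph{unused} if
$w_{ij}=0$. Since $w_{ij}=1$ forces $w_{ii}=w_{jj}=1$, a query with at least
two active neurons is accepted exactly when none of its active pairs is
unused. Stored patterns are always accepted, which leaves only the commission
error
\[
p_{01}=\Prob\big(D(\cue)=1\mid\cue\notin\mathcal S\big).
\]

Fix $\epsilon\in(0,1)$. The maximal pattern load $M_\epsilon$ is the last
value of $M$ before $p_{01}$ first exceeds $\epsilon$. As in \citet{SW2012},
the discriminator is regarded as a memoryless channel used $2M$ times, with
familiar and novel inputs equally likely. Each use conveys $I(p_{01})$ bits,
where
\begin{equation}
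\label{eq:I}
I(p)=1-\tfrac12\big((1+p)\ld(1+p)-p\ld p\big)
\end{equation}
and $\ld=\log_2$ (appendix \ref{apx:info}). Let $F$ and $\tilde F=1-F$ be the
expected fractions of non-zero weights in the excitatory and inhibitory
networks. The network capacity and the two synaptic capacities are
\begin{equation}
\label{eq:defs}
C=\frac{2M}{m^2}\,I(p_{01}),\qquad C^S=\frac CF,\qquad
\tilde C^S=\frac C{\tilde F},
\end{equation}
all evaluated at $M=M_\epsilon$.

\begin{theorem}
Assume \eqref{eq:regime}, and put $N=\binom k2$ and
$q_\epsilon=1-\epsilon^{1/N}$. At the maximal load, $p_{01}\to\epsilon$,
$\tilde F\sim q_\epsilon$, and
\begin{equation}
\label{eq:general}
M_\epsilon\sim\frac{m^2}{2N}\ln\frac1{q_\epsilon},\qquad
C\sim\frac{I(\epsilon)}{N}\ln\frac1{q_\epsilon},\qquad
C^S\sim\frac{C}{1-q_\epsilon},\qquad
\tilde C^S\sim\frac{I(\epsilon)}{Nq_\epsilon}\ln\frac1{q_\epsilon}.
\end{equation}
In particular, $C$ has a positive limit for constant $k$, whereas for
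$k\to\infty$
\begin{equation}
\label{eq:limit}
M_\epsilon\sim\frac{2m^2\ln k}{k^2},\qquad
C\sim C^S\sim I(\epsilon)\frac{4\ln k}{k^2}\to0,\qquad
\tilde C^S\sim I(\epsilon)\frac{2\ln k}{\ln(1/\epsilon)}\to\infty.
\end{equation}
\end{theorem}

These are the formulae of \citet{SW2012}, without two roundings made there:
$N$ to $k^2/2$, and $I(\epsilon)$ to one (for instance,
$I(0.01)\approx0.96$).

\subsection{Pattern load at low coding rates}
\label{sec:load}
The probability that $v$ given neurons all fire in a pattern is
$\pi_v=\prod_{i=0}^{v-1}\frac{k-i}{m-i}$. It satisfies
\begin{equation}
\label{eq:pi}
f^v(1-v^2/k)\le\pi_v\le f^v,
\end{equation}
because for $v\le k$ the $i$-th factor lies between $f(1-i/k)$ and $f$, while
for $v>k$ we have $\pi_v=0$. Write $a=\pi_2$, so that $f^2/2\le a\le f^2$ and
$a\sim2N/m^2$. A given pair is unused with probability
\begin{equation}
\label{eq:q}
q=(1-a)^M.
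\end{equation}
The unconditional acceptance probability $P_M=\Prob(D(\cue)=1)$ is
non-decreasing in $M$, as learning never resets a weight. Since stored
patterns are accepted,
\begin{equation}
\label{eq:novel}
0\le P_M-p_{01}\le\Prob(\cue\in\mathcal S).
\end{equation}

We now prove the binomial approximation.

\begin{lemma}
If $M=M(m)$ is such that $Nq$ stays between two positive constants, then both
$P_M$ and $p_{01}$ equal $(1-q)^N+o(1)$.
\end{lemma}

\begin{proof}
Since $q\le e^{-Ma}$, the hypothesis gives $Mf^2=O(\ln k)$. Condition on the
query, and let $U$ count the unused pairs among its $N$ active pairs. We claim
that for each fixed $r\ge0$, with implied constants depending on $r$,
\begin{equation}
\label{eq:moments}
\E\binom Ur=\binom Nr q^r\,\big(1+O(f)\big).
\end{equation}
Both sides vanish if $r>N$. Otherwise, let $G$ be a set of $r$ active pairs,
and let $b_G$ be the probability that one pattern activates no pair of $G$.
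The patterns are independent, so $\E\binom Ur=\sum_G b_G^M$. Writing $v(J)$
for the number of neurons in a set $J$ of pairs, compare the expansions
\[
b_G=\sum_{J\subseteq G}(-1)^{|J|}\pi_{v(J)},\qquad
(1-a)^r=\sum_{J\subseteq G}(-1)^{|J|}a^{|J|}.
\]
The terms with $|J|\le1$ agree, and all the others are at most $f^3$ in size.
If the pairs of $G$ are disjoint, then $v(J)=2|J|$, and by \eqref{eq:pi}
corresponding terms differ by only $O(f^3/k)$. Put $\theta_G=1/k$ in this
case and $\theta_G=1$ otherwise. Then $b_G=(1-a)^r(1+O(\theta_Gf^3))$, and
therefore
\[
b_G^M/q^r=\exp\big(O(\theta_GMf^3)\big)=k^{O(\theta_Gf)}=1+O(k\theta_Gf),
\]
where we used $|k^t-1|\le k|t|$ for $|t|\le1$. Two distinct active pairs
chosen at random overlap with probability $2(k-2)/(N-1)=4/(k+1)$, so at most a
fraction $2r^2/k$ of the sets $G$ have $\theta_G=1$. The average of
$k\theta_G$ is thus at most $1+2r^2$, which proves \eqref{eq:moments}.

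For integers $u\ge0$ and $R\ge1$ we have Bonferroni's inequality
\[
\bigg|\mathbf 1_{[u=0]}-\sum_{r=0}^{R-1}(-1)^r\binom ur\bigg|\le\binom uR;
\]
indeed, the left side is $0$ for $u=0$ and $\binom{u-1}{R-1}$ otherwise. Take
expectations, first with $u=U$ and then with $u$ a binomial variable of
parameters $N$ and $q$, for which $\E\binom ur=\binom Nrq^r\le(Nq)^r/r!$. By
\eqref{eq:moments}, for each fixed $R$,
\[
\big|\Prob(U=0)-(1-q)^N\big|\le2(Nq)^R/R!+O(f).
\]
Letting $m\to\infty$ and then $R\to\infty$ gives the assertion for $P_M$.
That for $p_{01}$ follows from \eqref{eq:novel}, because
$\Prob(\cue\in\mathcal S)\le Mf^k=O(f^{k-2}\ln k)=O(f)$ for $k\ge3$.
\end{proof}

It remains to solve for the load. For fixed $\delta\in(0,1)$ put
$q_\delta=1-\delta^{1/N}$. From
$1-Nq_\delta\le(1-q_\delta)^N\le e^{-Nq_\delta}$ we get
\begin{equation}
\label{eq:window}
1-\delta\le Nq_\delta\le\ln(1/\delta).
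\end{equation}
Let $n_\delta$ be the first load at which $q\le q_\delta$. At this load
$q>(1-a)q_\delta$, so $0\le(1-q)^N-\delta\le aNq_\delta\to0$. By the lemma,
$P_M$ and $p_{01}$ tend to $\delta$ at $M=n_\delta$.

Now take any $0<\delta<\epsilon<\delta'<1$. For large $m$, every load
$M\le n_\delta$ has $p_{01}\le P_M\le P_{n_\delta}<\epsilon$, while the load
$n_{\delta'}$ has $p_{01}>\epsilon$. Hence
$n_\delta\le M_\epsilon<n_{\delta'}$, that is, $\delta\le(1-q)^N<\delta'$ at
$M=M_\epsilon$. As $\delta$ and $\delta'$ are arbitrary,
$(1-q)^N\to\epsilon$ at this load, and consequently
\begin{equation}
\label{eq:critical}
q\sim q_\epsilon,\qquad p_{01}\to\epsilon.
\end{equation}
The first relation follows from
$N|q-q_\epsilon|\le N|\ln(1-q)-\ln(1-q_\epsilon)|\to0$ and
\eqref{eq:window}, and the second from the lemma. Since
$q_\epsilon\le1-\epsilon$, we also have $\ln q\sim\ln q_\epsilon$, and
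\eqref{eq:q} gives
\begin{equation}
\label{eq:M}
M_\epsilon=\frac{\ln q}{\ln(1-a)}\sim\frac{m^2}{2N}\ln\frac1{q_\epsilon}.
\end{equation}

\subsection{Network capacity}
Inserting \eqref{eq:critical} and \eqref{eq:M} into \eqref{eq:defs} gives
$C\sim I(\epsilon)N^{-1}\ln(1/q_\epsilon)$, as $I$ is continuous and positive
on $(0,1)$. For constant $k$ this expression is a positive constant. For
$k\to\infty$ we have
\begin{equation}
\label{eq:largek}
Nq_\epsilon\to\ln(1/\epsilon),\qquad
\ln(1/q_\epsilon)=2\ln k-\ln\big(2\ln(1/\epsilon)\big)+o(1),
\end{equation}
which yields the expressions for $M_\epsilon$ and $C$ in \eqref{eq:limit}.

\subsection{Synaptic capacity}
\label{sec:synaptic}
An off-diagonal inhibitory weight is non-zero with probability $q$, and a
diagonal one with probability $(1-f)^M\le q$. Thus
$(1-1/m)q\le\tilde F\le q$. By \eqref{eq:critical},
$\tilde F\sim q_\epsilon$, and since $1-q_\epsilon\ge\epsilon$, also
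$F\sim1-q_\epsilon$. Dividing $C$ by these fractions completes
\eqref{eq:general}, and \eqref{eq:largek} then completes \eqref{eq:limit}.
The theorem is proved.\qed

\medskip
For example, when $k\sim m^p$ with any $0<p<1$,
\[
M_\epsilon\sim2p\,m^{2-2p}\ln m,\qquad
\tilde F\sim\frac{2\ln(1/\epsilon)}{m^{2p}},\qquad
\tilde C^S\sim\frac{2p\,I(\epsilon)}{\ln(1/\epsilon)}\ln m.
\]

\subsection{Binomially-distributed activity levels}
Suppose now that, in the patterns and in the query, each neuron fires
independently with probability $f=k/m$, where $k\to\infty$ and $f\to0$. We
show that \emph{the theorem holds unchanged}.

Here $\pi_v=f^v$, so \eqref{eq:pi} is immediate and $a=f^2\sim2N/m^2$.
Relations \eqref{eq:q} and \eqref{eq:novel} and the monotonicity of $P_M$ hold
as before. By Chebyshev's inequality, the query activity $z=|\cue|$ satisfies
$|z-k|\le k^{2/3}$ with probability at least $1-k^{-1/3}$. Condition on such a
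query, and read the proof of the lemma with its $N_z=\binom z2\sim N$ active
pairs in place of $N$. The fraction of sets $G$ with $\theta_G=1$ is now at
most $2r^2/z=O(1/k)$, and the query is stored with probability at most
$Mf^z=O(f)$. Nothing else changes. Uniformly in these $z$, the query is
therefore accepted with probability $(1-q)^{N_z}+o(1)$, and
\[
\big|(1-q)^{N_z}-(1-q)^N\big|\le q\,|N_z-N|\to0.
\]
Averaging over the query proves the lemma for this ensemble. The remainder of
sections \ref{sec:load}--\ref{sec:synaptic} then applies word for word.

In particular, the ratio $\gamma$ between the inhibitory synaptic capacities
for binomial and for fixed activity tends to one, as the numerical results of
\citet{SW2012} suggested.

\section{Discussion}
The proof shows why the synapses read by a query may be treated as
independent. At a fixed error level a query contains only a bounded number of
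unused pairs on average, so only bounded sets of pairs need to be examined.
The dependence among disjoint pairs is negligible. Overlapping pairs can
inflate a joint probability by a factor $k^{O(f)}$, but they occur in only a
fraction $O(1/k)$ of the sets. The full law of the $k\times k$ block is never
needed.

The sign of the correlations plays no role either, and this is what lets one
argument serve both pattern ensembles. With fixed activity $\pi_4<\pi_2^2$,
so two disjoint pairs are both unused with probability
$(1-2a+\pi_4)^M<q^2$ for $M\ge1$. The positive association used by
\citet{Gripon2016} thus fails in the main model of \citet{SW2012}.

Our statements concern the large network limit. We have not computed the exact
error probability of a finite network, nor tried to optimise the rate of
convergence.

\appendix
\section{Information per query}
\label{apx:info}
Let $X$ be a fair bit indicating that the input is familiar, let $Y$ be the
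answer, and put $p=p_{01}$. The answer $Y=0$ identifies the input as novel.
The answer $Y=1$ has probability $(1+p)/2$, and leaves the two classes with
probabilities $1/(1+p)$ and $p/(1+p)$. Subtracting the conditional entropy of
$X$ given $Y$ from one bit, we find the mutual information
\[
1-\frac12\Big(\ld(1+p)+p\ld\frac{1+p}{p}\Big),
\]
which is \eqref{eq:I}. It is positive for $p<1$, since the conditional entropy
is at most $(1+p)/2$.

\end{document}
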